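# Approximation schemes for maintaining a two-component system with mixed observability under total positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the computation of maintenance policies when a fully observed component $U_1$ drives the degradation of a hidden component $U_2$ with arbitrarily many states. A policy is $\varepsilon$-optimal if its discounted cost, including the price of the first unit $U_2$, is within a factor $1+\varepsilon$ of the minimum. Let $R$ be the ratio of the replacement costs of $U_2$ and $U_1$, set-up included, and let $N$ be the input length plus the effective horizon. If the transition and observation matrices of $U_2$ are totally positive of order two and its operating cost is nondecreasing, a randomized algorithm implements an $\varepsilon$-optimal policy in time $f(R,\varepsilon)N^{O(1+R/\varepsilon)}$, however weak the sensor. Under the randomized exponential time hypothesis, the order $R/\varepsilon$ of the exponent is optimal for this class.

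We then add the copositive order assumed by Zhang, Castro and Gamiz, irreversible degradation, and a fixed positive probability that a new unit stays new for one period. These conditions force a dichotomy: either $U_1$ hardly ever affects $U_2$, or $U_2$ spends a bounded expected time in all its working states but one. Suppose also that a period of operation costs at most a fixed multiple of replacing $U_2$. The dichotomy then gives an approximation scheme for every $R$. It is quasi-polynomial in general, and polynomial when the numbers of signals and observed states are fixed.

**Keywords:** Maintenance; Mixed observability; Partially observable Markov decision process; Total positivity; Copositive order; Approximation scheme

## 1. Introduction

In many machines, a component that is easy to monitor sets the working conditions of one that is not. A worn bearing, for instance, misaligns a gear whose damage can only be inferred from vibration. Replacing the bearing then also protects the gear.

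Zhang, Castro and Gamiz [1] model this situation as a partially observable Markov decision process (POMDP) with mixed observability. Under total positivity of order two ($TP_2$) and a copositive order, they derive monotonicity properties of the cost and the policy. Their computations use two hidden states, and they list the curse of dimensionality as the first obstacle to applying the model more widely.

Three difficulties arise with many hidden states. First, a grid of beliefs has exponential size, and a binary sensor is too coarse for planning methods based on observability. Second, $U_1$ is repairable, so the decision maker controls the law of the hidden process. No threshold structure is available for this decision [1]. Third, the number of interventions is unlimited, and a failure may cost far more than a typical period. An error that is small relative to the largest cost may therefore exceed the optimal cost.

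The main contributions are as follows.

- Under $TP_2$ transitions and observations of $U_2$, we give a randomized polynomial-time approximation scheme for each fixed cost ratio $R$ (Theorem 5.1). It does not need the copositive order. If $U_1$ is an irreparable environment, the degree of the polynomial is independent of the accuracy (Corollary 5.1).
- Under the randomized exponential time hypothesis, the exponent $O(R/\varepsilon)$ cannot be improved for the $TP_2$ class (Theorem 6.1). The hard instances are neither copositively ordered nor irreversible.
- For irreversible degradation in which a new unit stays new with probability at least $p$, the copositive order lets $U_1$ add only sudden failures. Together with $TP_2$, an appreciable dependence leaves at most one long-lived working state (Theorem 4.1).
- Under these conditions, a $TP_2$ sensor, and operating costs bounded by a fixed multiple of the price of $U_2$, we remove the dependence on $R$ (Theorem 5.2). The time is quasi-polynomial, and polynomial for fixed numbers of signals and observed states.

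Section 2 reviews related work and Section 3 states the model. Section 4 proves the structural results, Section 5 gives the algorithms, and Section 6 proves the lower bound. Section 7 concludes.

## 2. Literature review

### 2.1. Maintenance with incomplete information

Ohnishi et al. [2] and Lovejoy [3] established monotonicity in the likelihood ratio order under $TP_2$ conditions. Eggertsson et al. [4] considered a hidden component in an observed, irreparable environment. The model of [1] makes the environment repairable and orders the transition matrices by the copositive order of Krishnamurthy and Rojas [5]. These works describe optimal policies without giving a polynomial bound on the work needed to approximate them.

Krishnamurthy and Pareek [6] observed that Lovejoy's original ordering conditions hold only in degenerate cases. Theorem 4.1 is a quantitative result of a similar kind for the weaker copositive order.

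### 2.2. Computation of near-optimal policies

General POMDPs are hard to solve and to approximate [7, 8]. Golowich et al. [9] obtained additive guarantees in quasi-polynomial time under an observability condition, and Dobson et al. [10] weakened this condition to decodability. With a fixed observability or decodability constant, the number of signals must grow linearly with the number of hidden states. Our results allow any number of signals and give relative guarantees.

The closest algorithmic work is that of Chen and Goldberg [11], who solve path-dependent optimal stopping to any fixed additive accuracy in polynomial time. Chen [12] extends this to a bounded number of stops. We follow them in nesting simulated stopping problems, and we store sampled values for reuse as in [13]. The additional step in Theorem 5.1 reduces a problem with unlimited interventions and an unrestricted cost range to nesting depth $O(1+R/\varepsilon)$, with a relative error.

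We also use sparse sampling [14] and point-based value iteration [15, 16]. The lower bound uses the hidden random constraint of [7] and the hardness of parameterized set cover [17, 18].

## 3. Model formulation

### 3.1. System description

We use the model of [1].

- The observed component $U_1$ has states $0,\dots,L_1$ and transition matrix $Q$. State $L_1$ is failure.
- The hidden component $U_2$ has working states $0,\dots,L-1$ and failure state $L$. Its transition matrix is $P^{(j)}$ while $U_1$ is in state $j$.
- In state $i$, component $U_2$ emits the signal $z\in\{0,\dots,M\}$ with probability $B(i,z)$.

The operating costs $c_{o,1}(j)$ and $c_{o,2}(i)$ are nonnegative and nondecreasing. For a belief $\pi$, put $c(\pi,j)=c_{o,1}(j)+\sum_i\pi(i)c_{o,2}(i)$. The belief concentrated at $i$ is $e^i$.

### 3.2. Formulation of the POMDP

Action $0$ does nothing. Actions $1$, $2$ and $12$ replace the indicated components at the end of the period. Only actions $1$ and $12$ are allowed when $j=L_1$. With nonnegative set-up and replacement costs, the actions cost
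$$K_0=0,\qquad K_1=c_s+c_{r,1},\qquad K_2=c_s+c_{r,2},\qquad K_{12}=K_2+c_{r,1}.$$

The next observed state $j'$ is $0$ if $U_1$ is replaced, and has law $Q(j,\cdot)$ otherwise. The next belief $\pi'$ is $e^0$ if $U_2$ is replaced. Otherwise it is the posterior obtained from $\pi P^{(j)}$ and the next signal, independently of $j'$. For a discount factor $\gamma\in(0,1)$,
$$V(\pi,j)=c(\pi,j)+\min_a\{K_a+\gamma\,\mathbb E[V(\pi',j')\mid \pi,j,a]\}.$$

We assume $K_1,K_2>0$ and write
$$K=K_2,\qquad R=K/K_1,\qquad H=1/(1-\gamma),\qquad V^*=V(e^0,0).$$
All data are rational, and $N$ is their binary length plus $\lceil H\rceil$.

**Definition 3.1.** A policy with expected discounted cost $J$ from $(e^0,0)$ is *$\varepsilon$-optimal* if $J+K\le(1+\varepsilon)(V^*+K)$.

An algorithm *implements* a policy by receiving the observations and returning one action per period. Time bounds are per decision and include all preprocessing. The expectation $J$ includes the algorithm's random choices. A draw from an explicitly given rational distribution counts as one operation.

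## 4. Main structural properties

### 4.1. Preliminaries

We write $\pi\le_r\pi'$ for the monotone likelihood ratio (MLR) order, meaning $\pi(i)\pi'(i')\ge\pi(i')\pi'(i)$ for $i<i'$. A stochastic matrix is $TP_2$ if its $2\times2$ minors are nonnegative. We use the standard facts that $TP_2$ matrices are closed under products and preserve the MLR order, and that this order implies first-order stochastic dominance [2, 3].

Each result names the assumptions it needs. The first four are those of [1], with the copositive order stated in the form used there.

**Assumption 1.** Every $P^{(j)}$ is $TP_2$.

**Assumption 2.** $\pi P^{(j)}\le_r\pi P^{(j')}$ for all $\pi$ and $j\le j'$.

**Assumption 3.** $Q$ is $TP_2$.

**Assumption 4.** $B$ is $TP_2$.

**Assumption 5.** Every $P^{(j)}$ is upper triangular, and $P^{(j)}(0,0)\ge p$ for a constant $p>0$.

**Assumption 6.** $c(\pi,j)\le\beta K$ for all $(\pi,j)$ and a constant $\beta\ge1$.

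The motivating example of [1] has $R=2.75$ and satisfies Assumptions 5 and 6 with $p=1/2$ and $\beta=1$.

The next lemma is standard [1–3]. We recall its proof to show that Assumptions 2 and 3 are not needed. For a law $\nu$ of the hidden state, let $\nu^z$ be the posterior after signal $z$.

**Lemma 4.1.** *Suppose that Assumptions 1 and 4 hold.*

*(i) If $\nu\le_r\tilde\nu$ and $z\le\tilde z$, then $\nu^z\le_r\tilde\nu^{\tilde z}$ whenever both are defined. For MLR-nondecreasing $v$,*
$$\sum_z(\nu B)_z\,v(\nu^z)\le\sum_z(\tilde\nu B)_z\,v(\tilde\nu^z).$$

*(ii) $V(\cdot,j)$ is MLR-nondecreasing. In particular, $V(\pi,j)\ge V(e^0,j)$.*

*Proof.* The first claim follows by multiplying the MLR inequality by the $TP_2$ inequality for $B$. Since $\nu B\le_r\tilde\nu B$, the signals can be coupled with $z\le\tilde z$, which gives the displayed inequality. Apply it to $\nu=\pi P^{(j)}$ and $\tilde\nu=\tilde\pi P^{(j)}$. Value iteration then preserves MLR monotonicity, and $e^0\le_r\pi$ for all $\pi$. ∎

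### 4.2. Degradation under the copositive order

Assumptions 1, 2 and 5 hold throughout this subsection. Put
$$A=P^{(0)},\qquad h(i)=A(i,L),\qquad \rho=1-\frac{P^{(L_1)}(0,0)}{A(0,0)}.$$
We call the chain with matrix $A$ the *baseline chain*. Its mean time to failure from state $0$ is $\mu\in[1,\infty]$. We set $\rho\mu=0$ if $\rho=0$.

**Lemma 4.2.** *For all $j$, all working states $i\le i'$, and all $k<L$,*
$$(1-\rho)A(i,k)\le P^{(j)}(i,k)\le A(i,k),\tag{1}$$
$$p^2\rho\,A(i',k)\le(h(i')+\rho)\,A(i,k).\tag{2}$$

*Proof.* Apply Assumption 2 to $\pi\propto e^L+we^i$ and columns $k,L$. State $L$ is absorbing, so dividing by $w$ and letting $w\downarrow0$ shows that $P^{(j)}(i,k)$ is nonincreasing in $j$.

Let $P'=P^{(L_1)}$. For $i\ge1$, compare $A$ with $P'$ using $\pi\propto e^i+we^0$ and columns $0,k$. Column $0$ is reached only from state $0$, so the same limit gives $P'(i,k)\ge(1-\rho)A(i,k)$. For $i=0$, use $\pi=e^0$. This proves (1).

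Since $P'$ is $TP_2$,
$$P'(i',k)P'(i,L)\le P'(i,k)P'(i',L).$$
We have $1-\rho\ge p$, so $P'(i',k)\ge pA(i',k)$. Also $P'(i,L)\ge P'(0,L)\ge\rho A(0,0)\ge p\rho$. Finally, (1) gives $P'(i,k)\le A(i,k)$ and $P'(i',L)\le h(i')+\rho$. Substitution gives (2). ∎

By (1), a unit can be constructed as follows under any policy. It follows a baseline chain, except that a baseline transition from $i$ to $k<L$ is overridden by failure with probability $1-P^{(j)}(i,k)/A(i,k)\le\rho$. We call this an *induced failure*. The probability that a given unit ever suffers one is at most $\rho\mu$.

In particular, a worse $U_1$ cannot increase any transition probability between working states. Assumption 2 thus excludes even a three-state sequential wear model in which both transitions accelerate with the load. Theorem 5.1 below covers such models.

**Lemma 4.3.** *Let $\rho>0$, $\lambda\ge1$ and $C=2\lambda/p^2$. Call a working state light if $h(i)\le\min\{\lambda\rho,1/2\}$, and heavy otherwise. If light states exist, they form a segment $\{0,\dots,i^*\}$. In that case, with $q=1-A(i^*,i^*)$:*

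*(i) From any state, the baseline chain spends at most $10C^2$ periods below $i^*$ in expectation.*

*(ii) Every heavy state $i$ satisfies $h(i)>1/2$ or $q\,h(i)\ge p^2\rho/4$.*

*Proof.* The function $h$ is nondecreasing, so the light states form an initial segment.

(i) For light $i'$, (2) gives $A(i',k)\le C\,A(0,k)$ for $k<L$. For $i<i^*$, take $i'=i^*$ in (2) and sum over $i^*\le k<L$. This gives $1-A(i,i)\ge1/(2C)$.

Partition $\{0,\dots,i^*-1\}$ greedily into intervals, each a singleton or of $A(0,\cdot)$-mass at most $1/(2C)$. Two consecutive intervals have total mass above $1/(2C)$, so there are at most $4C+1$ intervals. Each is left with probability at least $1/(2C)$ per period and is never re-entered. The expected time is at most $2C(4C+1)\le10C^2$.

(ii) If $i$ is heavy and $h(i)\le1/2$, then $h(i)>\rho$. Apply (2) to the rows $i^*<i$ and sum over $i\le k<L$. This gives $p^2\rho/2\le2h(i)q$. ∎

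**Theorem 4.1.** *Suppose that Assumptions 1, 2 and 5 hold, and let $0<\delta\le1$. Either $\rho\mu<\delta$, or there is a working state $i^*$ with the following property. From any state and under any policy, the expected number of periods that a unit spends in working states other than $i^*$ is at most*
$$\frac{1280}{p^4\delta^2}.$$

*Proof.* It suffices to treat the baseline chain. Suppose that $\rho\mu\ge\delta$, and use Lemma 4.3 with $\lambda=4/\delta$. Then $C=8/(p^2\delta)$ and the claimed bound is $20C^2$. By part (i), it is enough to show that every heavy state has $h(i)\ge1/(10C^2)$. If there is no light state, any $i^*$ will then do.

If $\rho\ge\delta/(40C^2)$, this follows from the definition of a heavy state.

Otherwise $\lambda\rho<1/2$, and the expected time in heavy states is at most $1/(\lambda\rho)$. Light states must exist, since otherwise $\rho\mu\le\delta/4$. If $q>0$, then
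$$\delta\le\rho\mu\le10C^2\rho+\rho/q+1/\lambda\le\delta/2+\rho/q.$$
Thus $q\le2\rho/\delta$, which also holds if $q=0$. Part (ii) now gives $h(i)\ge p^2\delta/8=1/C$ for every heavy state. ∎

The bound does not involve $L$. A unit that depends appreciably on $U_1$ has a short running-in phase, at most one long-lived state, and a short warning phase. In the other alternative, natural failures dominate induced ones over every sufficiently long window.

**Lemma 4.4.** *For $0<\varepsilon\le1$ there are an integer $W$ and a number $0<\delta_0\le1/(2W)$, depending only on $\varepsilon$ and $p$, with the following property. If $\rho\mu\le\delta_0$, the baseline chain fails within $W$ periods with probability at least $W\rho/\varepsilon$, from every working state.*

*Proof.* We may assume $\rho>0$. Use Lemma 4.3 with $\lambda=24/\varepsilon$, and put $n=\lceil20C^2\rceil$, $W=3n$ and $\delta_0=1/(2n\lambda)$. Then $n\lambda\rho\le1/2$.

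Let $h_+$ be the least value of $h$ on heavy states, or $1$ if there are none. We have $h_+\ge\lambda\rho$. Since $1-(1-x)^n\ge\min\{1,nx\}/2$, a heavy state leads to failure within $n$ periods with probability at least $n\lambda\rho/2$.

Suppose that light states exist. By stochastic monotonicity, $\mu\ge1/q$, so $q\ge2\lambda\rho$. Lemma 4.3(ii) and $n\ge4\lambda/p^2$ give $nqh_+\ge\lambda\rho$. From $i^*$, failure within $2n$ periods therefore has probability at least
$$\tfrac14\min\{1,nq\}\min\{1,nh_+\}\ge n\lambda\rho/4.$$
By Markov's inequality, the states below $i^*$ are left within $n$ periods with probability at least $1/2$. The probability in the statement is thus at least $n\lambda\rho/8=W\rho/\varepsilon$. ∎

### 4.3. Maintenance policy properties

Let $v_1(j)$ be the optimal cost of maintaining $U_1$ alone with replacement cost $K_1$. Let $v_2(\pi)$ be that of maintaining $U_2$ alone with matrix $A$ and replacement cost $K$. The *independent policy* uses the two optimal stationary rules separately. It is a version of Policy 3 in [1].

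We must define the second rule on signal strings that are impossible under $A$. By the proof of Lemma 4.1, $v_2$ is MLR-nondecreasing, and the beliefs at which replacement is optimal form an MLR-increasing set. The belief is also MLR-nondecreasing in the signal string. We replace $U_2$ whenever its string dominates, coordinate by coordinate, a possible string at which replacement is optimal. This rule is optimal under $A$, and larger signals never delay replacement.

A rare induced failure can still be expensive if it stays undetected. The next proof charges long detection delays to natural failures.

**Theorem 4.2.** *Suppose that Assumptions 1, 2, 4, 5 and 6 hold, and let $0<\varepsilon\le1/6$. There is $\delta=\delta(\varepsilon,p,\beta)>0$ such that, if $R\ge1/\varepsilon$ and $\rho\mu\le\delta$, the independent policy costs at most*
$$\frac{V^*+\varepsilon K}{(1-\varepsilon)(1-3\varepsilon)}.$$
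*This holds even if it pays the set-up cost twice at a joint replacement.*

*Proof.* Put $w=v_2(e^0)$. Since $K_1\le\varepsilon K$, we have $K_1+(1-\varepsilon)K\le K_{12}$. By Assumption 2 and Lemma 4.1(i), using $P^{(j)}$ in place of $A$ cannot decrease the expected next value of $v_2$. Hence $v_1(j)+(1-\varepsilon)v_2(\pi)$ is a subsolution of the Bellman equation, and
$$V^*\ge v_1(0)+(1-\varepsilon)w.\tag{3}$$

Take $W,\delta_0$ from Lemma 4.4 and let $\delta=\min\{\delta_0,\varepsilon/(W\beta+1)\}$. Under the independent policy, the path of $U_1$ does not depend on $U_2$. Condition on that path and consider one unit, counting time from its installation.

Let $X^0$ be its baseline path and $\zeta$ the first time that $X^0$ equals $L$. Let $\sigma$ be the period of induced failure, with $\sigma=\infty$ if there is none. The actual path $X$ equals $X^0$ through period $\sigma$ and equals $L$ afterwards. Define both paths for all times, regardless of replacement. Generate their signals from common uniform variables by the quantile transform, so that higher states give higher signals.

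Let $\tau$ and $\tau^0$ be the replacement periods for the two paths. The actual cost of the unit is
$$G=\sum_{t\le\tau}\gamma^tc_{o,2}(X_t)+\gamma^\tau K.$$
Define $G^0$ similarly. Optimality gives $\mathbb E[G^0+\gamma^{\tau^0+1}w]=w$.

*Long delays.* Let $\tau_s$ be the replacement period for the path that follows $X^0$ through period $s$ and then equals $L$. Put
$$D_s=c_{o,2}(L)\sum_{s+W<t\le\tau_s}\gamma^t.$$
Condition on $X^0_0,\dots,X^0_s$, on all signal uniforms, and on $X_s<L$. This fixes $D_s$. The event $\sigma=s$ has conditional probability at most $\rho$. By Lemma 4.4, the event
$$E_s=\{\sigma=\infty,\ s<\zeta\le s+W\}$$
has conditional probability at least $(1-\rho)^WW\rho/\varepsilon\ge W\rho/(2\varepsilon)$.

On $E_s$, monotonicity of the rule gives $\tau\ge\tau_s$, so $G\ge D_s$. Each outcome belongs to at most $W$ of the events $E_s$. Therefore
$$\sum_s\mathbb E[D_s1_{\{\sigma=s\}}]\le\frac{2\varepsilon}{W}\sum_s\mathbb E[G1_{E_s}]\le2\varepsilon\,\mathbb EG.\tag{4}$$

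*Comparison of one life.* The quantities $G+\gamma^{\tau+1}w$ and $G^0+\gamma^{\tau^0+1}w$ agree unless $\sigma<\tau^0$. On $\{\sigma=s<\tau^0\}$ they contain the same costs through period $s$. The remainder of the first is at most
$$W\beta K+D_s+K+\gamma^{s+1}w.$$
Given the past and $X^0_{s+1}=i$, the expected remainder of the second is $\gamma^{s+1}$ times the cost of an admissible baseline policy started at $i$. It is thus at least $\gamma^{s+1}v_2(e^i)\ge\gamma^{s+1}w$. Using (4) and $\mathbb P(\sigma<\infty)\le\delta$, we obtain
$$\mathbb E[(1-2\varepsilon)G+\gamma^{\tau+1}w]\le w+\varepsilon K.$$

Discount this inequality to each installation time and sum over the successive units. Every installation after the first follows a payment of $K$. The total cost $J_2$ of $U_2$ therefore satisfies $(1-2\varepsilon)J_2\le w+\varepsilon(K+J_2)$. The policy costs at most $v_1(0)+J_2$, and (3) completes the proof. ∎

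## 5. Policy computation

### 5.1. Preliminary notes

As a tool, we need a version of the stopping theorem of [11] in which the power of the horizon does not depend on the accuracy. We give a direct proof.

**Lemma 5.1.** *Let $Y_0,\dots,Y_T\in[0,1]$ be adapted to a finite-valued process that can be simulated from any history. For each integer $r\ge2$ there is a randomized stopping rule whose expected payoff is at most $\inf_\tau\mathbb EY_\tau+4/r$. One run uses at most $f(r)(T+1)^2$ simulation steps and evaluations of $Y$, where $f$ depends only on $r$.*

*Proof.* Round $Y$ up to multiples of $1/r$, at a loss of at most $1/r$. Call time $t$ *final* if $Y_s>Y_t$ for all $s>t$. A path has at most $r+1$ final times. Let $q_t$ be the conditional probability that $t$ is final, given the history through $t$.

At each $t$, simulate $r$ independent continuations, and *flag* $t$ if it is final in at least one. This happens with probability $1-(1-q_t)^r\le rq_t$. The expected number of flags is therefore at most $r(r+1)$, and $T$ is always flagged.

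Given a stopping time $\tau$, postpone it to the first flagged $t\ge\tau$ with $Y_t\le Y_\tau$. If there is none, stop at $T$. Let $A_t$ be the event that $t\ge\tau$, that $Y_t\le Y_\tau$, and that no earlier time with these properties was flagged. If the postponement fails, the last time with these properties is final and unflagged. Its failure probability is thus at most
$$\sum_t\mathbb E[1_{A_t}q_t(1-q_t)^r]\le\frac1r\sum_t\mathbb E[1_{A_t}(1-(1-q_t)^r)]\le\frac1r.$$
The last step holds because the events $A_t\cap\{t\text{ is flagged}\}$ are disjoint.

Restricting to the first $D=r^2(r+1)$ flags loses at most another $1/r$, by Markov's inequality. Repeat time $T$ if there are fewer flags. This is a stopping problem with $D$ stages, and one stage can be simulated in $O(r(T+1)^2)$ steps.

Solve it by sparse sampling [14]. Estimate a continuation value by averaging, over $b$ sampled next stages, the minimum of the payoff and the recursively estimated continuation value. At stage $D$, use the payoff alone. Each level adds at most $b^{-1/2}$ to the expected absolute error.

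At each stage, stop if the payoff is at most a fresh estimate, and stop at stage $D$ in any case. A wrong decision loses at most the estimation error. The total expected loss is at most $D^2b^{-1/2}$, which equals $1/r$ for $b=r^2D^4$. ∎

### 5.2. A scheme for a fixed cost ratio

**Theorem 5.1.** *Under Assumptions 1 and 4, for every $0<\varepsilon\le1$, a randomized algorithm implements an $\varepsilon$-optimal policy in time*
$$f(R,\varepsilon)\,N^{O(1+R/\varepsilon)}.$$
*The constant in the exponent is absolute, and $f$ is nondecreasing in $R$.*

The policy permits $O(1+R/\varepsilon)$ separate replacements of $U_1$ during one life of $U_2$. Successive lives are joined through a table indexed only by time and the observed state. Subtracting this table from the costs gives the stopping problems a bounded range.

*Proof.* It suffices to obtain an $O(\varepsilon)$-optimal policy for rational $\varepsilon$. Put
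$$\kappa=\min\{K_1,K\},\qquad\eta=\varepsilon\kappa/4,\qquad\Delta=30K^2/\eta,\qquad m=\lceil4R/\varepsilon\rceil.$$
Let $\bar c=c(e^L,L_1)+K_{12}$, and choose the least $T\ge1$ with $\gamma^TH\bar c\le\varepsilon K$. Then $T\le N^{O(1)}\log(2/\varepsilon)$. From period $T$ on, the policy takes arbitrary admissible actions.

**Step 1: the exact quantities.** Represent discounting by a jump, with probability $1-\gamma$ per period, to a cemetery where all functions vanish. The other states are $x=(t,j,\pi)$. We consider only those reachable from a state $(t,j,e^0)$. The cemetery and the states with $t=T$ are *terminal*.

Write $\mathbb E_a\phi$ for the expected value of $\phi$ at the next state under action $a$. Define
$$s(x,a)=K_a+\mathbb E_ac,\qquad U(x)=V(\pi,j)-c(\pi,j).$$
At nonterminal states, $U(x)=\min_a\{s(x,a)+\mathbb E_aU\}$. The minimum over the allowed actions in $\{2,12\}$ is $K+F(j)$, where
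$$F(j)=\min\Big\{\gamma\sum_{j'}Q(j,j')V(e^0,j'),\ \ c_{r,1}+\gamma V(e^0,0)\Big\}.$$
The first term is omitted if $j=L_1$. We have
$$0\le F\le U,\qquad\mathbb E_0F\le F.\tag{5}$$
Indeed, Lemma 4.1(ii) bounds the value of every action below by one of the two terms. For the last inequality, $F(j')$ is at most both $V(e^0,j')$ and $c_{r,1}+\gamma V(e^0,0)$.

**Step 2: the computed quantities.** We define $\Psi$, $u_0,\dots,u_m$ and $g_1,\dots,g_m$ backwards in time. They vanish at terminal states. Let $[\,\cdot\,]_K$ denote projection onto $[-K,K]$. At a nonterminal state, put $u_0(x)=K$ and
$$\Psi(x)=\max\Big\{\mathbb E_0\Psi,\ \min_{a\in\{2,12\}}\{s(x,a)+\mathbb E_a(\Psi+u_m)\}-K\Big\},\tag{6}$$
$$g_n(x)=\big[s(x,1)+\mathbb E_1(\Psi+u_{n-1})-\Psi(x)\big]_K.\tag{7}$$
Terms with forbidden actions are omitted. The function $\Psi$ depends only on $(t,j)$.

For $j<L_1$, put $d(x)=\Psi(x)-\mathbb E_0\Psi$. Since $\mathbb E_2\Psi=\mathbb E_0\Psi$, $s(x,2)-K\le s(x,0)$ and $u_m\le K$, equation (6) gives
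$$0\le d(x)\le s(x,0)+K.\tag{8}$$

To define $u_n(x)$, run $x_0=x,x_1,\dots$ under action $0$. Let $\sigma$ be the first $l$ at which $x_l$ is terminal, $U_1$ has failed, or
$$\sum_{v\le l}\big(s(x_v,0)+d(x_v)\big)>\Delta.$$
For $l\le\sigma$, put
$$Y_l=\sum_{v<l}\big(s(x_v,0)-d(x_v)\big)+g_n(x_l),$$
and freeze $Y$ after $\sigma$. Then $|Y_l|\le\Delta+K$. Let $y_n(x)=\inf_{\tau\le\sigma}\mathbb EY_\tau$, so that $y_n(x)\le K$.

Lemma 5.1 gives a rule $\tau_n(x)\le\sigma$ with expected payoff at most $y_n(x)+\eta/2$. The required $r$ depends only on $\max\{1,R\}$ and $\varepsilon$. Define $u_n(x)$ by averaging independent runs of this rule, rounding to the nearest multiple of $\eta/4$, and projecting onto $[-K,K]$. Each pair $(x,n)$ has its own random choices. Its value is computed when first needed and then stored.

Given the random choices attached to later periods, these runs are independent and identically distributed. The logarithm of the number of states is $O(T\log N)$. By Hoeffding's inequality and a union bound, $f_1(R,\varepsilon)N^{O(1)}$ runs make all averages accurate to $\eta/4$, except with probability $\varepsilon K/(H\bar c)$. The exception adds at most $\varepsilon K$ to the expected cost. We henceforth condition on stored values for which all averages are accurate. Then
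$$u_n(x)\le\max\{-K,\ y_n(x)+\eta\},\qquad\mathbb EY_{\tau_n(x)}\le u_n(x)+\eta.\tag{9}$$

The table $\Psi$ has $T(L_1+1)$ entries and is filled backwards. Given the required entries, evaluating $u_n$ takes $f_2(R,\varepsilon)N^{O(1)}$ operations and evaluations of $u_{n-1}$. Beliefs have polynomial binary length, and rounding $u_n$ ensures the same for $\Psi$. The recursion has depth $m$, which gives the stated time.

**Step 3: comparison with the optimum.** Put $\lambda=1+\varepsilon$, $b_0=2K$ and
$$b_n=(b_{n-1}-\varepsilon K_1)^++2\eta.$$
Since $2\eta\le\varepsilon K_1/2$, we have $b_m\le2\eta\le\varepsilon K$. We prove by backward induction on time that
$$\Psi\le\lambda F+\varepsilon K,\qquad\Psi+u_n\le\lambda U+b_n\quad(0\le n\le m).\tag{10}$$
Both inequalities hold at terminal states.

The first term in (6) is at most $\lambda F+\varepsilon K$ by (5). In the second, choose the action attaining $K+F$. Since $s(x,a)\ge K$, this term is at most
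$$\lambda(K+F)-\varepsilon s(x,a)+b_m-K\le\lambda F+\varepsilon K.$$
This proves the first inequality in (10), and also the second for $n=0$.

Let $n\ge1$ and $b'=(b_{n-1}-\varepsilon K_1)^+$. At every state of the current or a later period, $\Psi+g_n\le\lambda U+2K$. Fix an optimal stationary policy. At terminal states, and wherever this policy intervenes, we have the stronger bound
$$\Psi+g_n\le\lambda U+b'.\tag{11}$$
If it replaces $U_2$, then $\Psi+K\le\lambda(F+K)=\lambda U$. If it takes action $1$, then
$$s(x,1)+\mathbb E_1(\Psi+u_{n-1})\le\lambda U-\varepsilon K_1+b_{n-1}.$$
The projection in (7) preserves (11), because $\Psi-K\le\lambda U$.

Let $\tau^*$ be the first $l$ at which $x_l$ is terminal or the optimal policy intervenes. Put $E=\{\sigma<\tau^*\}$, $\tau'=\min\{\tau^*,\sigma+1\}$, and
$$S=\sum_{v<\tau'}s(x_v,0),\qquad D=\sum_{v<\tau'}d(x_v).$$
On $E$ we have $S+D>\Delta$. By (8) and $|g_n|\le K$, the extra step on $E$ lowers the payoff by at most $3K$. Using the rule $\min\{\tau^*,\sigma\}$, we get
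$$y_n(x)\le\mathbb E[S-D+g_n(x_{\tau'})]+3K\,\mathbb P(E).\tag{12}$$

If $\mathbb ED>\mathbb ES+6K$, then $y_n(x)\le-2K$. By (9), $u_n(x)=-K$, and (10) follows.

Otherwise $\mathbb P(E)\le(2\,\mathbb ES+6K)/\Delta$ by Markov's inequality. Optional stopping gives
$$\mathbb ED=\Psi(x)-\mathbb E\Psi(x_{\tau'}),\qquad U(x)=\mathbb E[S+U(x_{\tau'})].$$
Inequality (11) applies at $x_{\tau'}$ outside $E$. Hence (12) yields
$$\Psi(x)+y_n(x)\le\lambda U(x)+b'-\varepsilon\,\mathbb ES+\frac{5K(2\,\mathbb ES+6K)}{\Delta}\le\lambda U(x)+b'+\eta.$$
Together with (9) and $\Psi-K\le\lambda U$, this proves (10).

**Step 4: the policy.** The policy works in segments, each with a level $n$. The first starts at $x^\circ=(0,0,e^0)$ with level $m$.

A segment starting at $x$ takes action $0$ until $\tau_n(x)$, which is run on the actual observations with fresh random choices. A segment of level $0$ stops at once, and we put $g_0=u_0$. At a nonterminal stopping state:

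- If $g_n<K$, take action $1$ and start a segment of level $n-1$.
- Otherwise, take the minimizing action in (6) and start a segment of level $m$.

By (6) and (7), the chosen action $a$ and the next level $n'$ satisfy
$$s(\cdot,a)+\mathbb E_a(\Psi+u_{n'})\le\Psi+g_n.$$
By (9), the expected cost of a segment plus the next value of $\Psi+u_{n'}$ is therefore at most $(\Psi+u_n)(x)+\eta$.

Let $J_T$ be the expected sum of the costs $s$ before period $T$. Every segment after the first follows an intervention costing at least $\kappa$. The expected number of segments is thus at most $1+J_T/\kappa$. Summing over segments and using (10),
$$J_T\le(1+\varepsilon)U(x^\circ)+\varepsilon K+\eta(1+J_T/\kappa).$$
Here $\eta/\kappa=\varepsilon/4$. Adding $c(e^0,0)$, the tail and the sampling exception gives $J\le V^*+O(\varepsilon)(V^*+K)$. ∎

**Corollary 5.1.** *Suppose that $U_1$ is an arbitrary observed Markov environment with nonnegative costs, and that the actions are $0$ and $2$ in every state. Under Assumptions 1 and 4, a randomized algorithm implements an $\varepsilon$-optimal policy in time $f(\varepsilon)N^{O(1)}$.*

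*Proof.* In the preceding proof, delete actions $1$ and $12$, the second term of $F$, and the stopping condition for failure of $U_1$. Take $\kappa=K$, $m=1$, and $g_1=K$ at nonterminal states. Then (11) holds with $b'=0$, and (10) holds with $b_1=2\eta$. Monotonicity of $c_{o,1}$ was used only to write the largest one-period cost $\bar c$. ∎

### 5.3. A scheme for every cost ratio

The dichotomy of Section 4 handles large values of $R$.

**Theorem 5.2.** *Suppose that Assumptions 1, 2, 4, 5 and 6 hold. For $0<\varepsilon\le1$ there is $C=C(\varepsilon,p,\beta)$ such that, for every $R$, a randomized algorithm implements an $\varepsilon$-optimal policy in time*
$$N^C\big((L_1+1)(M+1)\big)^{C\log(2H)}.$$
*For fixed $L_1$ and $M$, this is polynomial in $N$, whatever the number of hidden states.*

*Proof.* It suffices to obtain $O(\varepsilon)$-optimality for $\varepsilon\le1/6$. If $R\le1/\varepsilon$, use Theorem 5.1. Otherwise take $\delta$ from Theorem 4.2 and compute $\rho\mu$ by linear algebra.

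*Case 1: $\rho\mu<\delta$.* Solve the finite decision problem of $U_1$ alone and fix its optimal rule. This turns $U_1$ into a Markov environment, whose costs include its replacements. By Theorem 4.2, the optimal cost in this environment is at most $V^*+O(\varepsilon)(V^*+K)$. Apply Corollary 5.1. Sharing set-up costs can only improve the resulting policy.

*Case 2: $\rho\mu\ge\delta$.* Take $i^*$ from the proof of Theorem 4.1 and let $C_0=\lceil1280/(p^4\delta^2)\rceil$. Each period costs at most $\bar c=(\beta+2)K$. Put
$$T=\Big\lceil H\log\frac{(\beta+2)H}{\varepsilon}\Big\rceil,\qquad\xi=\frac{\varepsilon}{(\beta+2)HT},\qquad W=2C_0\lceil\log_2(T/\xi)\rceil.$$
A Bayes update is specified by a pair $(j,z)$. Let $\mathcal G$ contain $e^L$ and the following beliefs:

- those obtained from $e^0$ by at most $2W$ updates;
- the mixtures $\alpha\phi+(1-\alpha)e^L$, where $\phi$ is obtained from $e^{i^*}$ by $W$ updates and $\alpha$ lies in a grid of mesh at most $\xi$.

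Let $X_t$ and $\pi_t$ be the hidden state and the belief under an optimal policy, for $t<T$. If the current unit has age at most $2W$, then $\pi_t\in\mathcal G$. Otherwise split the posterior according to the three events
$$\{X_{t-W}=i^*\},\qquad\{X_{t-W}\ne i^*,\ X_t=L\},\qquad\{X_{t-W}\ne i^*,\ X_t<L\}.$$
Conditional on the first, the law of $X_t$ is one of the beliefs $\phi$. Conditional on the second, it is $e^L$.

By irreversibility, the third event requires the unit to spend at least $W$ periods in working states other than $i^*$. For one baseline chain, Theorem 4.1, Markov's inequality and the Markov property bound this probability by $2^{-W/(2C_0)}\le\xi/T$. There are at most $T$ units. Therefore
$$\mathbb E\,\mathrm{dist}_{\ell_1}(\pi_t,\mathcal G)\le4\xi.\tag{13}$$

Run point-based value iteration [15] on $\mathcal G$ for $T$ periods. For each $t$, $j$ and $\pi\in\mathcal G$, retain the best plan that takes one action and then chooses, for each observation, a plan retained for period $t+1$. Let $v_t(\pi,j)$ be the least exact cost of a retained plan, with $v_T=0$, and let $\Gamma$ be the Bellman operator.

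The functions $v_t$ and $\Gamma v_{t+1}$ agree on $\mathcal G$. Both are minima of linear functions with coefficients in $[0,\bar cH]$. Thus
$$v_t(\pi,j)\le\Gamma v_{t+1}(\pi,j)+2\bar cH\,\mathrm{dist}_{\ell_1}(\pi,\mathcal G).$$
Apply this inequality along the optimal policy. By (13), $v_0(e^0,0)\le V^*+8\varepsilon K$. The corresponding plan incurs at most $\varepsilon K$ more from period $T$ on.

The work is polynomial in $N$, $T$ and $|\mathcal G|$. Since $W=O_{\varepsilon,p,\beta}(\log(2H))$, the time bound follows. ∎

## 6. A matching lower bound

The randomized exponential time hypothesis (rETH) states that, for some $c>0$, no bounded-error randomized algorithm solves 3-SAT on $v$ variables in time $O(2^{cv})$. We use the following consequence of Lin's deterministic reduction [18, Theorem 1.2 and Lemma 3.6].

**Fact.** *Under rETH there is $c_1>0$ with the following property, for every sufficiently large fixed $k$. Given $n$ subsets of a $q$-element universe, no bounded-error randomized algorithm running in time $O((n+q)^{c_1k})$ distinguishes a minimum cover of size at most $k$ from one of size greater than $4096k$.*

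**Theorem 6.1.** *Under rETH there are constants $c_0,k_0>0$ with the following property. Let $R>0$ be rational, $0<\varepsilon\le1/64$ and $R/\varepsilon\ge k_0$. No randomized algorithm implements $\varepsilon$-optimal policies in time $O(N^{c_0R/\varepsilon})$ for all instances that have cost ratio $R$ and satisfy Assumptions 1, 3 and 4.*

*Proof.* Let $S_1,\dots,S_n\subseteq\{1,\dots,q\}$. Put
$$k=\lfloor2^{-22}R/\varepsilon\rfloor,\qquad\theta=2^{-11}/k,\qquad\Lambda=2^{12}q,$$
$$\ell=\Big\lceil\max\Big\{2n+1,\ R+2,\ \frac{2^{13}(n+1)}{\theta R}\Big\}\Big\rceil,\qquad1-\gamma=\frac{\theta}{8(\ell+1)}.$$
Take $c_s=0$, $c_{r,1}=1$ and $c_{r,2}=R$.

**The observed component.** Its states are $0,\dots,\ell$, with $\ell$ absorbing. From $0$ it moves to $1$ with probability $\theta$, and to $2$ otherwise. From $1\le j<\ell$ it moves to $j+1$. The row supports are ordered, so $Q$ is $TP_2$. A period in state $1$ is an *overload*. Replacing $U_1$ in state $\ell-n+v$, with $1\le v\le n$, *selects* $S_v$.

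**The hidden component.** Its states are
$$0<(1,\mathrm a)<(1,\mathrm b)<(1,\mathrm c)<(2,\mathrm a)<\dots<(q,\mathrm c)<L.$$
The marks $\mathrm a,\mathrm b,\mathrm c$ mean covered, provisionally covered and uncovered.

For $j\ge2$, the matrix $P^{(j)}$ sends both $(e,\mathrm b)$ and $(e,\mathrm c)$ to $(e,\mathrm b)$ if $j=\ell-n+v$ with $e\in S_v$, and to $(e,\mathrm c)$ otherwise. The matrix $P^{(0)}$ sends $(e,\mathrm b)$ to $(e,\mathrm a)$. These matrices fix all other states. They represent nondecreasing maps and are therefore $TP_2$.

Let $\nu$ put mass $w_e\propto\Lambda^{-e}$ on $(e,\mathrm c)$. Define
$$\chi(0)=0,\qquad\chi(e,\mathrm a)=\Lambda^{e-q-1},\qquad\chi(e,\mathrm b)=\chi(e,\mathrm c)=\Lambda^{e-q},\qquad\chi(L)=1,$$
$$P^{(1)}(i,\cdot)=(1-\chi(i))\,\nu+\chi(i)\,e^L.$$
Since $\chi$ is nondecreasing, $P^{(1)}$ is $TP_2$. The number $p_*=w_e\Lambda^{e-q}\le1$ does not depend on $e$.

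The sensor reports only whether the state is $L$, so $B$ is $TP_2$. The only nonzero operating cost is $c_{o,2}(L)=R/p_*$. For fixed $R$ and $\varepsilon$, we have $N=O((n+q)^{c_2})$ with an absolute constant $c_2$.

Every $\ell+1$ consecutive periods contain a replacement of $U_1$. These replacements cost at least $J_0=b/(1-b)$, where $b=\gamma^{\ell+1}$. Put $b'=\gamma^{\ell-n}$. Then $1-b\ge1-b'\ge\theta/32$, so $J_0\le2^{16}k$.

**A small cover gives a cheap policy.** Suppose that $k$ sets cover the universe. Select them cyclically, one per life of $U_1$. Replace $U_2$ whenever failure is reported. Also replace it at any overload that occurs fewer than $k$ lives after the preceding overload.

The cost of $U_1$ is at most
$$\frac{b'}{1-b'}\le J_0+\frac{1024(n+1)(1-\gamma)}{\theta^2}\le J_0+\frac R{64}.$$
A given life contains a preventive replacement of $U_2$ with probability at most $k\theta^2$. At any other overload, the hidden state is $0$ or $(e,\mathrm a)$, the latter with probability at most $w_e$. Failure then has probability at most $qp_*/\Lambda$ and costs $R/p_*+R$. The total cost of $U_2$ is therefore at most
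$$\frac{\theta R\,(k\theta+2q/\Lambda)}{1-b'}\le\frac{2R}{64}.$$
Thus $V^*\le J_0+3R/64$. Since $\varepsilon J_0\le R/64$ and $\varepsilon\le1/64$, every $\varepsilon$-optimal policy has
$$J\le J_0+6R/64.\tag{14}$$

**A cheap policy finds a cover.** Let $T_0=3(\ell+1)/\theta$, so that $\gamma^{T_0+1}\ge1/2$. Regard each transition of an unreplaced $U_1$ out of state $0$ as using the next coin of an independent sequence. With probability at least $1/2$, the first $2/\theta$ coins give at least two overloads, because a binomial variable with mean $2$ has median $2$. In that case at least one of the following events occurs:

- $E_1$: fewer than $2/\theta$ coins are used before period $T_0$.
- $E_2$: the second overload occurs by period $T_0$, and the sets selected before it do not cover the universe.
- $E_3$: the first $2/\theta$ sets selected before period $T_0$, or all of them if there are fewer, cover the universe.

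On $E_1$, component $U_1$ is replaced in state $0$ at least $(\ell+1)/\theta$ times before $T_0$. The bound $J_0$ counts only $3/\theta$ replacements in those periods. The cost of $U_1$ therefore exceeds $J_0$ by at least $R/2$.

On $E_2$, replacing $U_2$ at or before the second overload costs at least $R/2$. If it is not replaced, the signals up to that overload are constant. The element drawn at the first overload then still has law $(w_e)$. Some element is uncovered, so failure has conditional probability at least $p_*$. The conditional expected cost is again at least $R/2$.

These costs concern different components and can be added. Every policy therefore satisfies
$$J\ge J_0+\frac R2\Big(\frac12-\mathbb P(E_3)\Big).$$

If a cover of size $k$ exists, (14) gives $\mathbb P(E_3)>1/4$ for an $\varepsilon$-optimal policy. If every cover has more than $2/\theta=4096k$ sets, $E_3$ is impossible. A constant number of simulations of $T_0$ periods thus distinguishes the two cases. For sufficiently small $c_0$ and large $k_0$, the assumed running time contradicts the Fact. ∎

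Under total positivity alone, the best possible exponent therefore has order $R/\varepsilon$, assuming rETH. Comparison with Corollary 5.1 shows that this growth is caused by the repairability of $U_1$.

## 7. Conclusions

For the system of [1], total positivity gives a relative approximation scheme that is polynomial in the numbers of states and signals and in the effective horizon, for each fixed cost ratio. Under rETH, its exponent is optimal up to a constant factor. With the copositive order and Assumption 5, an appreciable dependence allows only one long-lived hidden state. With Assumption 6 as well, this gives a scheme for every cost ratio.

The constants are large, and no practical running times are claimed. Two questions remain open. First, the instances of Theorem 6.1 violate Assumptions 2, 5 and 6, so a smaller exponent may be possible for irreversible wear that accelerates with the load. Second, we do not know whether Theorem 5.2 can be made polynomial when the numbers of signals and observed states also grow.
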